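# Before and after default: endogenous default times with a prescribed survival process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general constructions of a default time with a given survival process (Azéma supermartingale) add external randomness to the market. We study when this can be avoided. Let $V$ be a random variable whose conditional law has no atom at any time before the horizon. We prove that every càdlàg supermartingale with values in $[0,1]$ and limit in $\{0,1\}$ is the survival process of exactly one time which, when default occurs, is the last passage of a predictable process below $V$. Taking $V=W_T$, we obtain all the survival processes of default times that are functionals of a Brownian motion $W$ and a Poisson random measure. For any countably generated filtration, we characterize the survival processes with continuous compensator that need no external randomness. We also give necessary and sufficient conditions under which default can reveal exactly $V$, after an arbitrarily short delay. Under these conditions, the same nontrivial intensity model in the Wiener–Poisson filtration is compatible both with Jacod's density hypothesis before the horizon and with the loss of the semimartingale property of $W$.

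## 1 Introduction

We study the inverse problem of default modelling on a fixed probability space. A filtration $\mathbb F$ describes the default-free market up to a horizon $T\le\infty$. The market sees a default time $\tau$ through its survival process $Z_t=P(\tau>t\mid\mathcal F_t)$. We call $\tau$ *endogenous* if it is a functional of the market noise, that is, measurable with respect to $\mathcal F_{T-}=\bigvee_{t<T}\mathcal F_t$. We ask which processes $Z$ belong to endogenous times, and what $Z$ implies about the market after default.

These questions arise from the work of Salmerón, Di Nunno and D'Auria [24]. They optimize a portfolio before and after an endogenous default, in the filtration of a Brownian motion $W$ and a Poisson random measure. Their aim is to replace the density hypothesis of [11, 14, 19] by the weaker intensity hypothesis. They work out two examples: the time of the maximum of $W$, which has no intensity, and Émery's time $\sup\{t\le T:W_t=W_T/2\}$, which has an intensity but no density. This leaves open how large their class of models is, and whether an intensity restricts what happens after default.

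The inverse problem is well understood when the probability space may be extended. In [13], default times are constructed from the multiplicative decomposition of $Z$. In [16, 17], families of solutions are obtained together with their enlargement formulas, and in [25] they are related to Cox models. In [21], multiplicative systems give a solution for a general supermartingale with values in $[0,1]$ and limit zero. All these constructions specify a conditional law for $\tau$ and sample from it with external randomness.

On the original space, the known results concern particular classes. In [20, 23], the honest times that avoid stopping times are described as times of maximum of local martingales. In [22, 27], pseudo-stopping times are built from honest times. To our knowledge, the survival processes of endogenous times have not been determined, even in the Brownian filtration.

We prove three results. Call $V$ a *threshold* if its law given $\mathcal F_t$ is atomless for every $t<T$.

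1. For every threshold $V$ and every survival process with $Z_{T-}\in\{0,1\}$, there is a unique time with survival process $Z$ of the form
$$\tau=\sup\{t:\ell_t\le V\}\quad\text{on }\{\tau<T\},$$
with $\ell$ predictable (Theorem 3.3). The barrier $\ell$ is given by Snell envelopes. With $V=W_T$, the obvious necessary condition $Z_{T-}\in\{0,1\}$ is therefore the only restriction in the model of [24].

2. A countably generated filtration need not carry an endogenous threshold, but it has a canonical *exhaustion time* $\zeta$. A survival process with continuous compensator belongs to an endogenous time if and only if $Z_{T-}\in\{0,1\}$ and
$$Z_t\le P(\zeta>t\text{ or }Z_{T-}=1\mid\mathcal F_t),\qquad t<T$$
(Theorem 3.7).

3. In the setting of the first result, we characterize the processes $Z$ for which default can reveal exactly $V$ by the next point of a given time grid (Theorem 4.4). For these processes, the model before default and the information after default can be chosen separately.

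Several ideas in the proofs come from other problems. We optimize over randomized times and extract a barrier by an exchange argument, following the approach to Skorokhod embedding and constrained stopping in [5, 6]. The description of a barrier through Snell envelopes is in the spirit of [3, 10, 12]. When $V$ is independent of the market, our representation is of the expected-supremum type studied in [3, 12]. For an endogenous $V$, the continuous function of the running extremum used there becomes an indicator, and ties with $V$ have to be controlled. Removing randomization by atomlessness goes back to [9], and conditional atomlessness is studied in [7].

Section 2 gives the set-up. Section 3 solves the inverse problem, first with a threshold and then in a general filtration. Section 4 deals with the market after default, and Section 5 concludes. Appendix A contains two auxiliary constructions on the extended space.

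## 2 A default model without external randomness

Fix $T\in(0,\infty]$, a complete probability space $(\Omega,\mathcal F,P)$ and a filtration $\mathbb F=(\mathcal F_t)_{t<T}$ satisfying the usual conditions. A random time takes values in $[0,T]$, and the value $T$ means that no default occurs before the horizon. The supremum of an empty set of times is $0$. We use the section and projection theorems as in [8].

A *survival process* is a càdlàg supermartingale $Z$ on $[0,T)$ with values in $[0,1]$. Its *compensator* is the predictable increasing process $A$, with $A_0=0$, such that $Z+A$ is a martingale. If $Z_t=P(\tau>t\mid\mathcal F_t)$ for all $t$, then $Z_-$ is the predictable projection of $1_{(0,\tau]}$, and
$$Z_{T-}=P(\tau=T\mid\mathcal F_{T-}),\qquad E[H_\tau1_{\{0<\tau<T\}}]=E\int_{(0,T)}H_t\,dA_t\tag{2.1}$$
for predictable $H\ge0$; see [1, 18]. In particular, $A$ is continuous if and only if $P(0<\tau=S<T)=0$ for every predictable time $S$.

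The *intensity hypothesis* says that $A$ is absolutely continuous. A random variable satisfies the *density hypothesis on $[0,T)$* if, for every $t<T$, its law given $\mathcal F_t$ is a.s. absolutely continuous with respect to a fixed $\sigma$-finite measure.

**Definition 2.1.**

- A survival process is *resolved* if $Z_{T-}\in\{0,1\}$ a.s. We then write $B=\{Z_{T-}=1\}$.
- A real random variable $V$ is a *threshold* if $P(V=\xi)=0$ for every $t<T$ and every $\mathcal F_t$-measurable $\xi$. Equivalently, its law given each $\mathcal F_t$ is a.s. atomless.
- A random time $\tau$ is a *last passage time for $V$* if there is a predictable process $\ell$ with values in $[-\infty,\infty]$, called a barrier, such that
$$\tau=\sup\{t\in(0,T):\ell_t\le V\}\quad\text{a.s. on }\{\tau<T\}.$$

By (2.1), the survival process of an endogenous time is resolved. Moreover, every time with a resolved survival process satisfies $\{\tau=T\}=B$ a.s.

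By the *Wiener–Poisson model* we mean the setting of [24]: $T<\infty$, and $\mathbb F$ is generated by a Brownian motion $W$ and an independent Poisson random measure $N$ with intensity $dt\,\nu(dz)$. There $\mathcal F_{T-}=\mathcal F_T$, and $W_T$ is a threshold.

A *randomized time* is a probability measure $Q(d\omega,du)=P(d\omega)Q_\omega(du)$ on $\Omega\times[0,T]$. We denote the second coordinate by $\rho$. Any random time on an extension of $\Omega$ induces such a measure. The projections of a process on $\Omega\times[0,T]$ are those of its $Q_\omega$-average, so the facts above also hold for $\rho$ under $Q$. Processes defined by conditional probabilities are taken càdlàg.

**Lemma 2.2.** *Let $F$ be an event and $\sigma$ a random time on $(\Omega\times[0,T],Q)$, and put $Y_t=Q(F,\sigma>t\mid\mathcal F_t)$. Almost surely on $F$, we have $Y_{t-}>0$ for all $t\in(0,T)$ with $t\le\sigma$.*

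*Proof.* This is classical [18]. Let $S_n=\inf\{t:Y_t\le1/n\}\wedge T$. Then
$$Q(F,\sigma>S_n)=E[Y_{S_n}1_{\{S_n<T\}}]\le1/n.$$
So a.s. on $F$ we have $\sigma\le S_n$ for some $n$, and then $Y_{t-}\ge1/n$ for $0<t\le\sigma$. ∎

The next lemma excludes ties.

**Lemma 2.3.** *Let $V$ be a real random variable and $\sigma$ a random time. Suppose that*
$$P(V=\xi,\ \sigma>r)=0\quad\text{for every rational }r\in[0,T)\text{ and every }\mathcal F_r\text{-measurable }\xi.\tag{2.2}$$
*Let $\ell$ be predictable. Almost surely, for every $a\in[0,\sigma)$, if $\ell\ge V$ on $(a,\sigma)$ then $\ell>V$ on $(a,\sigma)$.*

*Proof.* Suppose that $\ell\ge V$ on $(a,\sigma)$, with equality at $u$. Choose rationals with $a<q<u<r<\sigma$. Then $V=\inf_{q<s<r}\ell_s$. This infimum is $\mathcal F_r$-measurable by the measurable projection theorem. By (2.2), the event has probability zero for each pair $(q,r)$. ∎

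## 3 Inverse Problem

We first solve an optimization problem over randomized times. We then show that its solution is not randomized.

### 3.1 Randomized default times

Given a survival process $Z$ and a random time $\sigma$ on $\Omega$, let $\mathcal R(Z,\sigma)$ be the set of randomized times with survival process $Z$ and $\rho\le\sigma$ a.s. We use the stable topology. This is the weakest topology that makes $Q\mapsto Q(f)$ continuous for every bounded measurable $f(\omega,u)$ that is continuous in $u$.

**Lemma 3.1.** *If $Z_t\le P(\sigma>t\mid\mathcal F_t)$ a.s. for every $t<T$, then $\mathcal R(Z,\sigma)$ is nonempty and compact.*

*Proof.* See Appendix A. ∎

The following proposition is the main step. It makes no assumption on $V$.

**Proposition 3.2.** *Under the hypothesis of Lemma 3.1, let $V$ be a real random variable. There is $Q\in\mathcal R(Z,\sigma)$ with the following property. For rational $v$ and rational $q\in[0,T)$, put*
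$$Y^{v,q}_t=Q(V>v,\ \rho\le q,\ \sigma>t\mid\mathcal F_t),$$
*and define the predictable process*
$$\ell_t=\sup\{v\text{ rational}:Y^{v,q}_{t-}>0\text{ for some rational }q\in[0,t)\},\tag{3.1}$$
*with value $-\infty$ if the set is empty. Then, $Q$-a.s.,*

*(i) $\ell_t\ge V$ for all $t<T$ with $\rho<t\le\sigma$;*

*(ii) $\ell_\rho\le V$ if $0<\rho<T$.*

*Proof.* Property (i) holds for every $Q\in\mathcal R(Z,\sigma)$. If $\rho<t\le\sigma$, take rationals $q\in[\rho,t)$ and $v<V$. Lemma 2.2 gives $Y^{v,q}_{t-}>0$, so $\ell_t\ge v$.

For (ii), put $\varphi=\arctan$ and use Lemma 3.1 to choose $Q$ maximizing $E_Q[\varphi(\rho)\varphi(V)]$. Fix rationals $v,q$, write $Y=Y^{v,q}$, and set
$$F_1=\{V>v,\ \rho\le q\},\qquad F_2=\{V<v,\ q<\rho<T\}.$$
If $0<\rho<T$ and $\ell_\rho>V$, then for some $(v,q)$ we are in $F_2$ and $Y_{\rho-}>0$. It is thus enough to prove
$$Y_{\rho-}=0\quad Q\text{-a.s. on }F_2.\tag{3.2}$$
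We do so by exchanging early defaults in $F_1$ with late defaults in $F_2$.

*Step 1: the exchange.* Let $K$ be the dual predictable projection of $1_{F_2}1_{\{\rho\le t\}}$. It vanishes on $[0,q]$. Fix $n\ge1$ and put
$$k_t=\tfrac1n1_{\{K_t\le n\}},\qquad dC_t=k_t\,dK_t.$$
The measure $dC$ is carried by $(q,T)$ and has mass at most one. Define three finite measures on $\Omega\times[0,T]$ by
$$\begin{aligned}
\alpha(f)&=E_Q\Big[1_{F_1}f(\omega,\rho)\int1_{\{t\le\sigma\}}\,dC_t\Big],\\
\alpha'(f)&=E_Q\Big[1_{F_1}\int f(\omega,t)1_{\{t\le\sigma\}}\,dC_t\Big],\\
\beta(f)&=E_Q\big[1_{F_2}k_\rho Y_{\rho-}f(\omega,\rho)\big].
\end{aligned}$$
Let $\gamma(\omega,du)$ be an $\mathcal F_q$-measurable probability kernel on $[0,q]$ that is a conditional law of $\rho$ given $\mathcal F_q$ under $\alpha$. Define also
$$\beta'(f)=E_Q\Big[1_{F_2}k_\rho Y_{\rho-}\int f(\omega,u)\,\gamma(\omega,du)\Big],\qquad Q'=Q-\alpha-\beta+\alpha'+\beta'.$$

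*Step 2: $Q'$ belongs to $\mathcal R(Z,\sigma)$.* We have $\alpha\le1_{F_1}Q$ and $\beta\le1_{F_2}Q$, so $Q'\ge0$. The measures $\alpha,\alpha'$ have the same marginal on $\Omega$, and so do $\beta,\beta'$. Hence $Q'$ is a randomized time. It is carried by $\{\rho\le\sigma\}$, because $q<\sigma$ on $F_2$.

The predictable projection of $1_{F_1}1_{\{t\le\sigma\}}$ is $Y_-$. For bounded predictable $H$, it follows that
$$\alpha'(H)=E\int H_tY_{t-}k_t\,dK_t=\beta(H).\tag{3.3}$$
Take $H=1_G1_{(q,T)}$ with $G\in\mathcal F_q$. This shows that $\alpha$ and $\beta$ have the same marginal on $\mathcal F_q$. By the choice of $\gamma$, the measures $\alpha$ and $\beta'$ then agree on $\mathcal F_q\otimes\mathcal B([0,T])$. Both are carried by $\{\rho\le q\}$.

Now let $f=1_G1_{\{\rho>t\}}$ with $G\in\mathcal F_t$. By (3.3), $\alpha'(f)=\beta(f)$. We also have $\alpha(f)=\beta'(f)$: for $t<q$ this was just shown, and for $t\ge q$ both sides vanish. Thus $Q'$ has survival process $Z$.

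*Step 3: the gain.* The law of $\rho$ and the law of $V$ are the same under $Q$ and $Q'$. The change in the objective is therefore
$$\alpha'(c)+\beta'(c)-\alpha(c)-\beta(c),\qquad c=(\varphi(\rho)-\varphi(q))(\varphi(V)-\varphi(v)).$$
We have $c\ge0$ almost everywhere for $\alpha'$ and $\beta'$, $c\le0$ for $\alpha$, and $c<0$ for $\beta$. Since $Q$ is optimal, $\beta=0$. This holds for every $n$, which proves (3.2). ∎

### 3.2 Before Default: last passage times

Let $V$ be a threshold and $Z$ a resolved survival process. For $v\in\mathbb R$, put
$$G^v_t=P(B\cup\{V>v\}\mid\mathcal F_t).$$
Let $R^v$ be the smallest nonnegative càdlàg supermartingale dominating $Z-G^v$, that is, the Snell envelope of $(Z-G^v)^+$. Define
$$\ell^*_t=\sup\{v\text{ rational}:R^v_{t-}>Z_{t-}-G^v_{t-}\},\tag{3.4}$$
again with value $-\infty$ if the set is empty.

**Theorem 3.3.** *Let $V$ be a threshold and $Z$ a resolved survival process.*

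*(a) There is an a.s. unique last passage time for $V$ with survival process $Z$. It is $\mathcal F_{T-}\vee\sigma(V)$-measurable and is given by*
$$\tau=T\ \text{ on }B,\qquad\tau=\sup\{t\in(0,T):\ell^*_t\le V\}\ \text{ on }B^c.\tag{3.5}$$

*(b) For every randomized time $Q$ with survival process $Z$, every $t<T$ and every $v$,*
$$Q(t<\rho<T,\ V\le v\mid\mathcal F_t)\ \ge\ R^v_t\ =\ P(t<\tau<T,\ V\le v\mid\mathcal F_t).$$

*Proof. Existence.* Apply Proposition 3.2 with $\sigma=T$. Under the resulting $Q$ we have $\{\rho=T\}=B$. By (i) and Lemma 2.3, $\ell>V$ on $(\rho,T)$. By (ii), $\ell_\rho\le V$ when $0<\rho<T$. Hence
$$\rho=\sup\{t\in(0,T):\ell_t\le V\}\quad Q\text{-a.s. on }B^c.$$
So $\rho$ is a.s. equal to a function of $\omega$. This function is a last passage time for $V$ with survival process $Z$.

*The joint law.* Let $\tau$ be any last passage time for $V$ with survival process $Z$, and let $\ell$ be a barrier for it. Put
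$$U^v_t=P(t<\tau<T,\ V\le v\mid\mathcal F_t),\qquad Y^v_t=P(\tau\le t,\ V>v\mid\mathcal F_t).$$
Since $\{\tau=T\}=B$,
$$U^v=Z-G^v+Y^v.\tag{3.6}$$
Thus $U^v$ is a nonnegative supermartingale dominating $Z-G^v$, and $U^v\ge R^v$. This argument applies to every randomized time with survival process $Z$, which gives the inequality in (b).

If $\tau<s<T$ and $V>v$, then $\ell_s>v$. So the process $1_{\{\tau<s,\,V>v\}}$ vanishes on the predictable set $\{\ell\le v\}$. Its predictable projection is $Y^v_-$. Hence, up to an evanescent set,
$$\{Y^v_->0\}\subset\{\ell>v\}.\tag{3.7}$$

Fix $t<T$ and $\varepsilon>0$, and let $S=\inf\{s\ge t:Y^v_s\le\varepsilon\}\wedge T$. By (3.7), $\ell_s>v$ for all $s<T$ in $(t,S]$. On $\{t<\tau<T,\ V\le v\}$ there is $s\in(t,\tau]$ with $\ell_s\le V\le v$, and therefore $\tau>S$. Using (3.6) at $S$, we obtain
$$U^v_t=E[U^v_S1_{\{S<T\}}\mid\mathcal F_t]\le E[R^v_S1_{\{S<T\}}\mid\mathcal F_t]+\varepsilon\le R^v_t+\varepsilon.$$
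So $U^v=R^v$, and (b) is proved.

*Uniqueness.* By (3.6) and the identity $U^v=R^v$,
$$\ell^*_t=\sup\{v\text{ rational}:Y^v_{t-}>0\}.$$
By (3.7), $\ell^*\le\ell$. Thus the supremum in (3.5) is at least $\tau$ on $B^c$.

Conversely, let $\tau<t<T$, and take rationals $q\in[\tau,t)$ and $v<V$. For $s\ge q$ we have $Y^v_s\ge P(\tau\le q,V>v\mid\mathcal F_s)$. Lemma 2.2 with $\sigma=T$ gives $Y^v_{t-}>0$. Hence $\ell^*\ge V$ on $(\tau,T)$, and the inequality is strict by Lemma 2.3. This proves (3.5), whose right-hand side depends only on $Z$ and $V$. ∎

Taking $V=W_T$ determines the class of survival processes in [24].

**Corollary 3.4.** *In the Wiener–Poisson model, a survival process belongs to an $\mathcal F_T$-measurable time if and only if it is resolved.*

*In particular, let $B\in\mathcal F_T$ and let $\lambda\ge0$ be predictable. There is an $\mathcal F_T$-measurable time $\tau>0$ with $\{\tau=T\}=B$ and $dA_t=\lambda_t\,dt$ if and only if*
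$$E\Big[1_B+\int_t^T\lambda_s\,ds\ \Big|\ \mathcal F_t\Big]\le1\quad\text{for all }t<T,\text{ with equality at }t=0.$$

*Proof.* The first assertion follows from (2.1) and Theorem 3.3. For the second, the conditional expectation displayed is the only possible survival process. When it is bounded by one, it is a survival process with limit $1_B$ and compensator $\int_0^\cdot\lambda_s\,ds$. Finally, $\tau>0$ a.s. if and only if $Z_0=1$. ∎

**Example 3.5.** Several familiar times are instances of Theorem 3.3.

- If $V$ is a unit exponential variable independent of the market, and $Z=e^{-\Lambda}$ with $\Lambda$ continuous and increasing from $0$ to $\infty$, then $\ell=\Lambda$ is a barrier. This is the Cox construction.
- The time of the maximum of $W$ is a last passage time for every threshold. Take $\ell_t=-\infty$ when $W_t=\max_{s\le t}W_s$, and $\ell_t=+\infty$ otherwise.
- Émery's time equals $\sup\{t:2|W_t|\le|W_T|\}$. It is the unique last passage time for $|W_T|$ with its survival process.

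**Example 3.6.** Take $V=W_T$ and $\ell_t=W_t+b(T-t)$, with $b$ deterministic. Then $T-\tau$ is the first passage time over $b$, capped at $T$, of the reversed Brownian motion $s\mapsto W_T-W_{T-s}$. The event $\{\tau>t\}$ is independent of $\mathcal F_t$, so $Z$ is deterministic. Recovering $b$ from $Z$ is the inverse first-passage problem [2, 10]. Theorem 3.3 can be read as its counterpart for a random, path-dependent survival function.

Now take $T=\infty$, $V=\int_0^\infty e^{-s}dW_s$ and $Z_t=e^{-t}$. We obtain a functional $\tau$ of the Brownian path. By (2.1), $(\tau,W_{\cdot\wedge\tau})$ has the same law as if $\tau$ were an independent exponential time.

### 3.3 Before Default: general filtrations

In this subsection we assume only that $\mathcal F_{T-}$ is countably generated up to null sets. It is then generated, up to null sets, by one random variable $U$, which we take with values in $(-2,-1)$.

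Let $p_t$ be the law of $U$ given $\mathcal F_t$, and put $C_t=\{p_t(\{U\})>0\}$. This is the event that the realized scenario is an atom of the conditional law at time $t$. It has two properties.

- On $C_t$, the variable $U$ equals one of countably many $\mathcal F_t$-measurable variables, namely the quantiles of $p_t$ of rational order.
- If $\xi$ is $\mathcal F_t$-measurable, then $P(U=\xi,\,C_t^c)=E[p_t(\{\xi\})1_{\{p_t(\{\xi\})=0\}}]=0$.

Any two generators are a.s. Borel functions of each other, so $C_t$ does not depend on the choice of $U$, up to null sets. We define the *exhaustion time* of $\mathbb F$ by
$$\zeta(\omega)=\inf\{t\in[0,T)\text{ rational}:\omega\in C_t\}\wedge T.$$

**Theorem 3.7.** *Assume that $\mathcal F_{T-}$ is countably generated up to null sets. A survival process $Z$ with continuous compensator belongs to an endogenous time if and only if it is resolved and*
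$$Z_t\le P(B\cup\{\zeta>t\}\mid\mathcal F_t)\quad\text{a.s., for every }t<T.\tag{3.8}$$

*Proof. Necessity.* Let $\tau=f(U)$ have survival process $Z$. We know that $Z$ is resolved. On $\{\zeta<\tau<T\}$ there is a rational $t<\tau$ such that $C_t$ occurs. There $\tau$ equals one of countably many $\mathcal F_t$-measurable variables.

An $\mathcal F_t$-measurable variable, set equal to $T$ where it is not in $(t,T)$, is a predictable time. Since $A$ is continuous, $\tau$ avoids these times before $T$. Hence $\tau\le\zeta$ a.s. on $B^c$, which gives (3.8).

*Sufficiency.* Choose predictable times $S_n$ that maximize $P(\bigcup_n\{\zeta=S_n<T\})$, and put
$$\Omega_0=\big(B^c\cap\{0<\zeta<T\}\big)\setminus\bigcup_n\{\zeta=S_n\}.$$
On $\Omega_0$, the time $\zeta$ avoids every predictable time. Define
$$V=\zeta\ \text{ on }\Omega_0,\qquad V=U\ \text{ on }\Omega_0^c.$$
The pair $(V,\zeta)$ satisfies (2.2). On $\Omega_0^c$ this follows from $\{\zeta>r\}\subset C_r^c$. On $\Omega_0$ it follows from the avoidance of predictable times.

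Let $\sigma=T$ on $B$ and $\sigma=\zeta$ on $B^c$. By (3.8), Proposition 3.2 applies and gives $Q$ and $\ell$. We have $\rho=T$ on $B$. On $B^c$ we have $\rho<T$ and $\rho\le\zeta$, and Lemma 2.3 gives
$$\ell>V\ \text{ on }(\rho,\zeta),\qquad\ell_\rho\le V\ \text{ if }\rho>0.\tag{3.9}$$
It remains to exclude randomization between $\zeta$ and an earlier time.

On $B^c\setminus\Omega_0$, the equality $\rho=\zeta>0$ forces $\rho=S_n<T$ for some $n$. This has probability zero, since $A$ is continuous. So (3.9) gives
$$\rho=\sup\{t\in(0,\zeta):\ell_t\le V\}\quad\text{on }B^c\setminus\Omega_0.\tag{3.10}$$

For $\Omega_0$ we use our choice of $V$. For $r\ge0$ we have $\{V>r\}=\Omega_0\cap\{\zeta>r\}$. Fix a rational $q$ and a predictable time $S$. On $\{0<S<T\}$,
$$\begin{aligned}
Y^{0,q}_{S-}&=Q(\Omega_0,\ \rho\le q,\ \zeta\ge S\mid\mathcal F_{S-}),\\
\sup_{r>S,\ r\text{ rational}}Y^{r,q}_{S-}&=Q(\Omega_0,\ \rho\le q,\ \zeta>S\mid\mathcal F_{S-}).
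\end{aligned}$$
The second identity follows by taking a regular conditional law given $\mathcal F_{S-}$, for which $S$ is measurable. The right-hand sides are equal, because $\zeta$ avoids $S$ on $\Omega_0$. By the predictable section theorem, almost surely,
$$Y^{0,q}_{t-}=\sup_{r>t,\ r\text{ rational}}Y^{r,q}_{t-}\quad\text{for all }t\in(0,T).$$

On $\Omega_0\cap\{\rho<\zeta\}$, choose a rational $q\in[\rho,\zeta)$. Lemma 2.2 gives $Y^{0,q}_{\zeta-}>0$. Hence $Y^{r,q}_{\zeta-}>0$ for some rational $r>\zeta$, and (3.1) yields $\ell_\zeta\ge r>V$. Together with (3.9), this shows that
$$\rho=\sup\{t\in(0,\zeta]:\ell_t\le V\}\quad\text{on }\Omega_0.\tag{3.11}$$
By (3.10) and (3.11), $\rho$ is $Q$-a.s. equal to an $\mathcal F_{T-}$-measurable time. ∎

**Corollary 3.8.** *Assume that $\mathcal F_{T-}$ is countably generated up to null sets. The following are equivalent.*

1. *Every resolved survival process belongs to an endogenous time.*
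2. *$\zeta=T$ a.s.*
3. *There is an $\mathcal F_{T-}$-measurable threshold.*

*Proof.* Assume 1 and fix $t<T$. Take a deterministic continuous $Z$ that equals $1$ on $[0,t]$ and decreases to $0$. Then (3.8) gives $\zeta>t$ a.s., which proves 2. Under 2, the generator $U$ is a threshold. Theorem 3.3 shows that 3 implies 1. ∎

**Example 3.9.** Remove $W$ from the Wiener–Poisson model, and put $c=\nu(\mathbb R\setminus\{0\})$. Jump times have atomless laws, so the only possible atom given $\mathcal F_t$ is the continuation without further jumps.

If $c=\infty$, there is no atom, and every resolved survival process is realized. If $c<\infty$, then $\zeta$ is the last jump time before $T$, or $0$ if there is none. A survival process with continuous compensator and $Z_{T-}=0$ then belongs to an endogenous time exactly when
$$Z_t\le1-e^{-c(T-t)},\qquad t<T.$$

**Remark 3.10.** Both implications of Theorem 3.7 can fail if $A$ jumps. Take $T=2$ and the filtration of a Brownian motion stopped at time $1$, so that $\zeta=1$. The constant time $3/2$ violates (3.8). The process $Z=\frac121_{[0,1)}$ satisfies (3.8), but every endogenous time has $Z_{1-}\in\{0,1\}$.

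## 4 After Default

We return to a general filtration with a threshold $V$. The progressive and initial enlargements are
$$\mathcal G_t=\bigcap_{s>t}\big(\mathcal F_s\vee\sigma(\tau\wedge s)\big),\qquad\mathcal F^V_t=\bigcap_{s>t}\big(\mathcal F_s\vee\sigma(V)\big).$$

**Proposition 4.1.** *If $\tau$ is a last passage time for $V$, every $\mathbb F$-adapted $\mathbb F^V$-semimartingale is a $\mathbb G$-semimartingale. In the Wiener–Poisson model, every resolved survival process therefore belongs to an $\mathcal F_T$-measurable time for which $W$ and the Lévy process driven by $N$ are $\mathbb G$-semimartingales on $[0,T]$.*

*Proof.* On $\{\tau<t\}$ we have $\tau=\sup\{s<t:\ell_s\le V\}$, and this supremum is $\mathcal F^V_t$-measurable. So $\tau$ is honest for $\mathbb F^V$. Progressive enlargement with an honest time preserves semimartingales [4, 18]. A semimartingale also remains one in any smaller filtration to which it is adapted [26]. This proves the first assertion.

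For the second, take $V=W_T$ and extend all filtrations by $\mathcal F_T$ from time $T$ on. In $\mathbb F^V$, the process $W$ is a Brownian bridge, hence a semimartingale on $[0,T]$, and $N$ is still a Poisson random measure. ∎

Theorem 3.3 also allows us to match more than the survival process. Fix a grid $0=t_0<t_1<\cdots$ with $t_n\uparrow T$.

**Proposition 4.2.** *Let $V$ be a threshold and $Q$ a randomized time with resolved survival process. There is an $\mathcal F_{T-}\vee\sigma(V)$-measurable time $\tau$ such that*
$$P(\tau>t\mid\mathcal F_{t_n})=Q(\rho>t\mid\mathcal F_{t_n})\quad\text{for }n\ge1\text{ and }t_{n-1}\le t<T.\tag{4.1}$$
*In particular, $\tau$ and $\rho$ have the same survival process and the same law given $\mathcal F_{t_1}$, and*
$$E[H_\tau1_{\{\tau<T\}}]=E_Q[H_\rho1_{\{\rho<T\}}]\quad\text{for every progressive }H\ge0.\tag{4.2}$$
*Moreover, $\tau=g_n(V)$ a.s. on $\{\tau\le t_n\}$, where $g_n(v)$ is $\mathcal F_{t_n}\otimes\mathcal B(\mathbb R)$-measurable and nondecreasing in $v$.*

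*Proof.* Put $\widehat{\mathcal F}_t=\mathcal F_{t_n}$ for $t\in[t_{n-1},t_n)$. This filtration satisfies the usual conditions and has terminal $\sigma$-field $\mathcal F_{T-}$. In it, $V$ is a threshold, and the survival process of $\rho$ is resolved by (2.1). Let $\tau$ and $\ell$ be given by Theorem 3.3 in $\widehat{\mathbb F}$.

Then (4.1) follows by conditioning. A progressive process restricted to $[0,t_n]$ is $\mathcal F_{t_n}\otimes\mathcal B([0,t_n])$-measurable. Summing over $[0,t_1]$ and the intervals $(t_{n-1},t_n]$, $n\ge2$, gives (4.2).

The barrier $\ell$ has the same measurability on $(0,t_n]$, since it is $\widehat{\mathbb F}$-predictable. Put
$$g_n(v)=\sup\{s\in(0,t_n]:\ell_s<v\}.$$
This function is $\mathcal F_{t_n}$-measurable for each $v$, and nondecreasing and left-continuous in $v$. Hence it is jointly measurable. On $\{\tau\le t_n\}$ we have $g_n(V)\le\tau$. If the inequality is strict, then $V=\inf_{q<s\le t_n}\ell_s$ for some rational $q$. This has probability zero, because $V$ is a threshold. ∎

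The expected utility of any investment that ends at default, with progressive wealth at default and $\mathcal F_{T-}$-measurable wealth on $B$, is thus the same for $\tau$ and $\rho$.

We will apply Proposition 4.2 under the conditions
$$Z_0=1,\qquad A\text{ is continuous},\qquad\int_{(0,T)}1_{\{Z_{t-}=1\}}\,dA_t=0.\tag{4.3}$$
They hold, for example, when $Z=e^{-\Lambda}$ with $\Lambda$ continuous, increasing and null at zero. The next lemma is a version of the construction in [16, 21].

**Lemma 4.3.** *Under (4.3), there is a randomized time with survival process $Z$ such that $Q_\omega\ll dA(\omega)$ on $[0,T)$ for almost every $\omega$.*

*Proof.* See Appendix A. ∎

We say that $\tau$ *reveals $V$ along the grid* if $\mathcal G_t$ and $\mathcal F^V_t$ have the same trace on $\{\tau\le t_n\}$, for all $n\ge1$ and $t\in[t_n,T)$. From the first grid point after default, the agent then has exactly the information of an insider who knows $V$. The mesh of the grid may be arbitrarily small.

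**Theorem 4.4.** *Let $V$ be a threshold and $Z$ a resolved survival process. There is a time with survival process $Z$ that reveals $V$ along the grid if and only if (4.3) holds.*

*In that case the time can be chosen $\mathcal F_{T-}\vee\sigma(V)$-measurable. If, in addition, $A$ is absolutely continuous and $V$ satisfies the density hypothesis on $[0,T)$, the same time satisfies the density hypothesis on $[0,T)$.*

*Proof. Necessity.* Suppose that $\tau$ reveals $V$. On $\{\tau\le t_n\}$ we can write $V=h(\omega,\tau)$, with $h$ measurable for $\mathcal F_{t_{n+1}}\otimes\mathcal B([0,T])$. Since $V$ is a threshold,
$$P(\tau=\xi,\ \tau\le t_n)=0\quad\text{for every }\mathcal F_{t_n}\text{-measurable }\xi.$$
The choice $\xi=0$ gives $Z_0=1$. The choice $\xi=S\wedge t_n$, with $S$ predictable, shows that $A$ is continuous.

For $s\ge q$ we have $1-Z_s\ge P(\tau\le q\mid\mathcal F_s)$. Lemma 2.2 therefore gives $Z_{s-}<1$ for all $s\in(\tau,T)$. Consequently,
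$$\tau=\sup\{s\in(0,t_n]:Z_{s-}=1\}\quad\text{on }\{0<\tau\le t_n,\ Z_{\tau-}=1\}.$$
The supremum is $\mathcal F_{t_n}$-measurable, so this event is null. By (2.1), the last condition in (4.3) holds.

*Sufficiency.* Apply Proposition 4.2 to the randomized time of Lemma 4.3, and put $D_n=\{t_{n-1}<\tau\le t_n\}$. By (4.1) and the continuity of $A$, we have $P(D_n,\tau=\xi)=0$ for every $\mathcal F_{t_n}$-measurable $\xi$. On $D_n$ we have $\tau=g_n(V)$ with $g_n$ nondecreasing. Hence, for all rational $v$,
$$\{V>v\}\cap D_n=\{\tau>g_n(v)\}\cap D_n\quad\text{a.s.}$$
Also $\tau>0$ a.s. So on $\{\tau\le t_n\}$, each of $\tau$ and $V$ is an $\mathcal F_{t_n}$-measurable function of the other.

For $s>t_n$, the $\sigma$-fields $\mathcal F_s\vee\sigma(\tau\wedge s)$ and $\mathcal F_s\vee\sigma(V)$ thus have the same trace on $\{\tau\le t_n\}$. Traces commute with countable decreasing intersections, so $\tau$ reveals $V$ along the grid.

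*The density hypothesis.* Assume that $A$ is absolutely continuous, and that the conditional laws of $V$ are absolutely continuous with respect to $\eta$. Let $\Gamma\in\mathcal F_t\otimes\mathcal B([0,T))$ be null for $P\otimes du$. We show that $P(D_n,(\omega,\tau)\in\Gamma)=0$ for every $n$. By increasing $t$, we may assume $t\ge t_n$.

Write $P(V\in dv,\,D_n\mid\mathcal F_{t_n})=f(v)\,\eta(dv)$, with $f$ jointly measurable. Then $f(V)>0$ a.s. on $D_n$. The image of this measure under $g_n$ is $P(\tau\in du,\,D_n\mid\mathcal F_{t_n})$. It is absolutely continuous by (4.1) and Lemma 4.3. Hence the set
$$\Gamma'=\{(\omega,v):f(v)>0,\ (\omega,g_n(v))\in\Gamma\}\in\mathcal F_t\otimes\mathcal B(\mathbb R)$$
is null for $P\otimes\eta$. The density hypothesis for $V$ gives
$$P(D_n,(\omega,\tau)\in\Gamma)\le P((\omega,V)\in\Gamma')=0.$$
So the law of $\tau$ given $\mathcal F_t$ is absolutely continuous with respect to $du+\delta_T$, for every $t<T$. ∎

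**Corollary 4.5.** *In the Wiener–Poisson model, let $Z\not\equiv1$ be a resolved survival process that satisfies (4.3) and the intensity hypothesis. There are two $\mathcal F_T$-measurable times $\tau_1,\tau_2$ with survival process $Z$, and with the same expectations in (4.2), such that:*

1. *$\tau_1$ satisfies the density hypothesis on $[0,T)$;*
2. *$W$ is not a semimartingale in the progressive enlargement with $\tau_2$, even on $[0,T)$.*

*Proof.* Use the construction of Theorem 4.4 twice, with the same randomized time. The threshold $W_T$ has Gaussian conditional laws and gives $\tau_1$.

For $\tau_2$, let $V$ generate $\mathcal F_T$ up to null sets. It is a threshold, because $W_T$ is a function of it. Choose $n$ such that $D=\{\tau_2\le t_n\}$ has positive probability. On $D$, the whole path of $W$ is known at time $t_n$.

For a partition $(s_i)$ of $[t_n,t_{n+1}]$, the process
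$$1_D\sum_i\operatorname{sgn}(W_{s_{i+1}}-W_{s_i})\,1_{(s_i,s_{i+1}]}$$
is therefore simple, $\mathbb G$-predictable and bounded by one. Its integral with respect to $W$ is $1_D\sum_i|W_{s_{i+1}}-W_{s_i}|$. These integrals are not bounded in probability, so $W$ is not a semimartingale. ∎

In [24, Section 4], the semimartingale property is derived from the assumed existence of an optimal portfolio. Corollary 4.5 shows that this assumption cannot be replaced by the intensity hypothesis.

## 5 Conclusion

When the market carries a threshold, requiring a default time to be endogenous restricts its survival process only through the condition $Z_{T-}\in\{0,1\}$. Each threshold gives one last passage realization, which is extremal in the sense of Theorem 3.3(b). Without a threshold, in a countably generated filtration and for continuous compensators, the exhaustion time gives the only further restriction. Under (4.3), the survival process and the threshold revealed after default can be chosen separately.

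Two cases are not covered. We do not characterize compensators with jumps when $P(\zeta<T)>0$. Also, Theorem 4.4 identifies the enlarged filtration from the first grid point after default, and not from the default time itself.

## Appendix A. Constructions on the extended space

**Proof of Lemma 3.1.** The interval $[0,T]$ is compact and metrizable, so the set of all randomized times is compact in the stable topology [15]. The constraint $\rho\le\sigma$ is closed, because it reads $E_Q[(\arctan\rho-\arctan\sigma)^+]=0$.

A randomized time has survival process $Z$ if and only if
$$E_Q\big[1_G(\rho\wedge t'-t)^+\big]=E\Big[1_G\int_t^{t'}Z_s\,ds\Big]\quad\text{for }t<t'<T,\ G\in\mathcal F_t.\tag{A.1}$$
One direction follows from $(\rho\wedge t'-t)^+=\int_t^{t'}1_{\{\rho>s\}}ds$. For the other, divide by $t'-t$ and let $t'\downarrow t$. These constraints are closed too, so $\mathcal R(Z,\sigma)$ is compact.

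To show that it is nonempty, take a finite grid $0<s_1<\dots<s_m<T$. Set $\xi_{m+1}=0$, and define backwards
$$\xi_k=\xi_{k+1}+\theta_k\big(1_{\{\sigma>s_k\}}-\xi_{k+1}\big).$$
Here $\theta_k\in[0,1]$ is $\mathcal F_{s_k}$-measurable and is chosen so that $E[\xi_k\mid\mathcal F_{s_k}]=Z_{s_k}$. This is possible because
$$E[\xi_{k+1}\mid\mathcal F_{s_k}]\le Z_{s_k}\le P(\sigma>s_k\mid\mathcal F_{s_k}).$$
By induction, $0\le\xi_{k+1}\le\xi_k\le1_{\{\sigma>s_k\}}$.

Let $Q_\omega$ give mass $\xi_k-\xi_{k+1}$ to $s_k$ and mass $1-\xi_1$ to $0$. Then $\rho\le\sigma$. For $s<s_m$ and $G\in\mathcal F_s$,
$$Q(G,\rho>s)=E[1_GZ_{s^+}],$$
where $s^+$ is the first grid point strictly after $s$.

Let the grids increase to a dense subset of $[0,T)$. By right-continuity and bounded convergence, the left-hand side of (A.1) converges to the right-hand side. Any cluster point of these randomized times belongs to $\mathcal R(Z,\sigma)$. ∎

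**Proof of Lemma 4.3.** Write $X=1-Z=A+m$. The martingale $m$ starts at zero and is bounded in $L^2$, because $Z$ is bounded. By (4.3), $dA$ does not charge $\{X=0\}$. Put
$$\Lambda_u=\int_u^TX_s^{-1}\,dA_s\in[0,\infty].$$

Let $S$ be a stopping time and $\varepsilon>0$. On $\{S<T\}$, set $D_t=\exp\big(-\int_S^t(X_s\vee\varepsilon)^{-1}dA_s\big)$ for $t\ge S$. Integration by parts gives
$$X_{T-}D_{T-}=X_S+\int_S^TD_t\,dm_t+\int_S^TD_t\Big(1-\frac{X_t}{X_t\vee\varepsilon}\Big)dA_t.$$
The last term lies between $0$ and $\int1_{\{X<\varepsilon\}}dA$, so it tends to zero in $L^1$ as $\varepsilon\downarrow0$. Therefore
$$E[X_{T-}e^{-\Lambda_S}\mid\mathcal F_S]=X_S\quad\text{on }\{S<T\}.$$
Thus $X$ is the optional projection of $u\mapsto X_{T-}e^{-\Lambda_u}$. It follows that the random measure
$$\kappa(du)=X_{T-}e^{-\Lambda_u}X_u^{-1}\,dA_u\quad\text{on }[0,T)$$
has dual optional projection $dA$.

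Since $A$ is continuous, $\int_0^Te^{-\Lambda_u}X_u^{-1}dA_u\le1$. The mass of $\kappa$ is therefore at most $X_{T-}$. Its expectation is $E[A_{T-}]=E[X_{T-}]$, so the mass equals $X_{T-}$ a.s.

Hence $Q_\omega=\kappa+Z_{T-}\delta_T$ defines a randomized time, and
$$Q(\rho>t\mid\mathcal F_t)=E[A_{T-}-A_t+Z_{T-}\mid\mathcal F_t]=Z_t.$$
∎
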